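# Quantile regression for longitudinal data with a working correlation model and unbounded cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Wang (2012) proved asymptotic normality of an induced smoothing estimator for quantile regression with an exchangeable working correlation, assuming that each of $N$ subjects is measured a bounded number of times. We remove this bound, for a fixed number of bounded covariates, Lipschitz error densities and a nondegenerate covariance. Suppose that a subject's errors are exchangeable, or identically distributed and sufficiently mixing given a subject effect. Suppose also that the design has an intercept and well-conditioned within-subject variation spread over the subjects. Then the cluster sizes $n_i$ may grow at any speed. In regular designs, the coefficients of time-varying covariates are estimated at rate $(\sum_i n_i)^{-1/2}$ and the others at rate $N^{-1/2}$, and both rates are optimal. The result covers the iteration that estimates the working correlation and the smoothing matrix: from a root-$N$ consistent start, it gives valid Wald inference after $O(\log\max_i n_i)$ steps. Under arbitrary within-subject dependence, normality and valid inference hold for $\max_i n_i=o(N^{1/2})$, and for $\max_i n_i=o(N)$ if pairwise densities are bounded and subjects have comparable leverage. Neither order can be improved.

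**Keywords:** Covariance estimate; Exchangeable correlation structure; Induced smoothing method; Large clusters; Mixed rates of convergence

## 1. Introduction

Diaries, monitoring devices and electronic records produce longitudinal studies in which the number of measurements per subject can exceed the number of subjects. Quantile regression (Koenker and Bassett, 1978) describes how covariates affect different parts of the response distribution in such studies. Comparisons within a subject can then be far more precise than comparisons between subjects, and the asymptotic theory should reflect this.

Jung (1996) introduced weighted estimating functions for median regression with dependent responses, and Chen et al. (2004) studied an independence working model. Fu and Wang (2012) combined exchangeable weights with the induced smoothing of Brown and Wang (2005). They showed that the smoothed and unsmoothed functions are asymptotically equivalent, and that the smoothed estimator is root-$N$ normal. Their proofs take the cluster sizes to be bounded, and treat the working correlation and smoothing matrix as given. Leng and Zhang (2014) and Lu and Fan (2015) extended the method to other working structures, again for few measurements per subject. The bootstrap theory of Hagemann (2017) also uses bounded clusters.

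Large clusters are better understood in other settings. Xie and Yang (2003) and Hansen and Lee (2019) treated smooth estimating functions. Lyu and Welsh (2022) obtained different rates for between- and within-cluster coefficients in the nested error model for the mean, without restricting the relative growth of cluster size and cluster number. For marginal quantile regression, the closest result we know is that of Yomakou et al. (2026). They allow arbitrary cluster sizes and dependence by averaging the scores within clusters. Their nondegeneracy condition gives every coefficient the rate $N^{-1/2}$, and so excludes faster within-subject rates. Fixed effects quantile regression attains a faster rate, but it estimates subject-specific quantiles and needs long panels to control an incidental parameter bias (Kato et al., 2012; Arellano et al., 2026).

In this paper, we extend both theorems of Fu and Wang to unbounded cluster sizes, under the smoothness and nondegeneracy conditions A1–A3 below. The main result concerns errors that are exchangeable, or identically distributed and mixing given a subject effect. Under a design condition, it gives joint normality at the optimal between- and within-subject rates, with no upper bound on the cluster sizes. It applies to the computed iterates and their covariance estimates. Equivalence with the unsmoothed functions can fail in this range, so we analyze the smoothed functions directly. We also determine how fast the clusters may grow when the dependence is unrestricted.

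Section 2 sets out the model. Section 3 gives the algorithm and the main theorems. Section 4 contains examples and shows that the growth conditions are sharp. Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Quantile regression models

For $i=1,\dots,N$ and $k=1,\dots,n_i$, let
$$y_{ik}=x_{ik}^\top\beta_0+\epsilon_{ik},\qquad P(\epsilon_{ik}\le0)=\tau .$$
The covariates $x_{ik}\in\mathbb R^p$ are nonrandom, $\epsilon_{ik}$ has density $f_{ik}$, and subjects are independent. The numbers $p$ and $\tau\in(0,1)$ are fixed. The design, cluster sizes and error laws may depend on $N$, and limits are taken as $N\to\infty$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the order of symmetric matrices. The letter $K$ denotes positive constants independent of $N$, and $A\asymp A'$ means $A'/K\preceq A\preceq KA'$.

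### 2.1. An independence working model

Let $\rho_\tau(u)=u\{\tau-I(u\le0)\}$. As a starting value we may use a minimizer of
$$\sum_i n_i^{-1}\sum_k\rho_\tau(y_{ik}-x_{ik}^\top\beta).\tag{1}$$
Under A1 it is root-$N$ consistent for all cluster sizes, provided that
$$H_N=N^{-1}\sum_in_i^{-1}\sum_kf_{ik}(0)x_{ik}x_{ik}^\top\succeq I/K .$$
The same is true of the unweighted estimator if, in addition, $\max_in_i/\min_in_i$ is bounded.

### 2.2. Weighted estimating functions

Put $S_{ik}(\beta)=\tau-I(y_{ik}\le x_{ik}^\top\beta)$. Let $S_i$ be the vector of these signs and $X_i$ the design matrix of subject $i$. The exchangeable working covariance is $V_i(\gamma)=\tau(1-\tau)\{(1-\gamma)I+\gamma J\}$, where $J$ is a matrix of ones. Define
$$\bar x_i=\frac1{n_i}\sum_kx_{ik},\qquad c_{ik}=x_{ik}-\bar x_i,\qquad v_i(\gamma)=\frac{n_i(1-\gamma)}{1+(n_i-1)\gamma},\qquad z_{ik}=c_{ik}+\frac{v_i(\gamma)}{n_i}\bar x_i .$$
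Multiplying the function $\sum_iX_i^\top V_i^{-1}S_i$ of Fu and Wang by $\tau(1-\tau)(1-\gamma)$ gives
$$U(\beta,\gamma)=\sum_iU_i(\beta,\gamma),\qquad U_i(\beta,\gamma)=\sum_kz_{ik}S_{ik}(\beta).$$
This factor affects neither the roots nor the algorithm. Let
$$D(\gamma)=\sum_{i,k}f_{ik}(0)z_{ik}x_{ik}^\top,\qquad B(\gamma)=\operatorname{cov}\{U(\beta_0,\gamma)\},$$
$$\Sigma(\gamma)=D^{-1}BD^{-\top},\qquad T(\gamma)=D^{-1}U(\beta_0,\gamma).$$

### 2.3. Between- and within-subject information

The two terms in $z_{ik}$ produce the within- and between-subject estimating functions. To measure their sizes, set
$$C=\sum_{i,k}c_{ik}c_{ik}^\top,\qquad M=NI+C,\qquad \ell_i=\sum_kc_{ik}^\top M^{-1}c_{ik}.$$
The leverages $\ell_i$ sum to at most $p$.

We call a design *regular* if it has the following properties:

- Some covariates, including an intercept, are constant within subjects.
- The block of $C$ belonging to the other covariates has all its eigenvalues of order $\sum_in_i$.
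- $\max_i\ell_i=O(1/N)$.

The two diagonal blocks of $M^{-1}$ then have orders $1/N$ and $1/\sum_in_i$.

## 3. Parameter and covariance matrix estimation

For $\Gamma\succeq0$ and $Z\sim N(0,I_p)$, let
$$\tilde U_i(\beta,\Gamma,\gamma)=E_ZU_i(\beta+\Gamma^{1/2}Z,\gamma).$$
When $\sigma_{ik}^2=x_{ik}^\top\Gamma x_{ik}>0$, this replaces $S_{ik}$ by $\tau-1+\Phi\{(y_{ik}-x_{ik}^\top\beta)/\sigma_{ik}\}$. Write
$$\tilde U=\sum_i\tilde U_i,\qquad \tilde D=-\partial\tilde U/\partial\beta^\top,\qquad \tilde B=\sum_i\tilde U_i\tilde U_i^\top .$$
The working correlation is estimated from
$$\hat\delta(\beta)=\frac{\sum_i\sum_{k\ne l}I(y_{ik}\le x_{ik}^\top\beta,\ y_{il}\le x_{il}^\top\beta)}{\sum_in_i(n_i-1)},$$
where we suppose that some $n_i\ge2$. Let $\hat\gamma(\beta)$ be the point of a fixed compact interval $\mathcal G$ nearest to $\{\hat\delta(\beta)-\tau^2\}/(\tau-\tau^2)$. Any $\mathcal G\subset(0,1)$ is allowed, including a single point.

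**Step 1.** Take a root-$N$ consistent $\tilde\beta^0$, and set $\Gamma^0=I/N$.

**Step 2.** Put $\gamma^j=\hat\gamma(\tilde\beta^j)$, and compute
$$\tilde\beta^{j+1}=\tilde\beta^j+(\tilde D^{-1}\tilde U)(\tilde\beta^j,\Gamma^j,\gamma^j),\qquad \Gamma^{j+1}=(\tilde D^{-1}\tilde B\tilde D^{-\top})(\tilde\beta^{j+1},\Gamma^j,\gamma^j).$$

**Step 3.** Repeat Step 2, stopping at any $j\ge j_N$, where $j_N$ is given in Theorem 2.

This is the iteration of Fu and Wang, with the correlation restricted to $\mathcal G$. The middle matrix uses smoothed scores, as in Lu and Fan (2015).

The standing conditions A1–A3 require bounded covariates, bounded Lipschitz densities, an admissible $\mathcal G$, and the bounds $B\succeq M/K$ and $\Sigma\preceq KI/N$. They are combined with one of two alternatives.

- **A4** places no upper bound on the $n_i$. Its design part holds for every regular design. Its error part requires a common density within each subject, bounded below at zero, and two moment bounds for contrasts. These bounds hold under exchangeability or conditional mixing (Section 4.1).
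- **A5** allows any dependence and unequal marginal laws. It holds if $\max_in_i=o(N^{1/2})$. It also holds if pairs of errors have bounded joint densities and $\max_in_i\ell_i\to0$.

**Theorem 1.** *Assume A1–A3, fix $R\ge1$, and put*
$$\mathcal R=B^{-1/2}\{\tilde U(\beta,\Gamma,\gamma)-U(\beta_0,\gamma)+D(\beta-\beta_0)\}.$$

*(a) Under A4, $\mathcal R=o_p(1)$ uniformly over $\gamma\in\mathcal G$, $|\Sigma^{-1/2}(\beta-\beta_0)|\le R$ and $\Sigma/R\preceq\Gamma\preceq R\Sigma$.*

*(b) Under A5, $\mathcal R=o_p(1)$ uniformly over $\gamma\in\mathcal G$, $|\beta-\beta_0|\le RN^{-1/2}$ and $0\preceq\Gamma\preceq RI/N$. In particular, $B^{-1/2}\{\tilde U(\beta,\Gamma,\gamma)-U(\beta,\gamma)\}=o_p(1)$ uniformly on this set.*

Let $\gamma_*=\hat\gamma(\beta_0)$, $\Sigma_*=\Sigma(\gamma_*)$ and $T_*=T(\gamma_*)$. We do not require $\gamma_*$ to converge. It need not do so when a few large subjects dominate $\hat\delta$.

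**Theorem 2.** *Assume A1–A3, either A4 or A5, and $\tilde\beta^0-\beta_0=O_p(N^{-1/2})$. Then $\Sigma_*^{-1/2}T_*\to N(0,I_p)$ in distribution, and the following statements hold.*

*(a) Let $\hat\Gamma$ be a random positive definite matrix such that $\Sigma_*^{-1/2}\hat\Gamma\Sigma_*^{-1/2}$ and its inverse are $O_p(1)$. Under A5 it suffices that $\hat\Gamma=O_p(1/N)$. There is a root-$N$ consistent sequence $\tilde\beta$ that solves $\tilde U(\tilde\beta,\hat\Gamma,\gamma^0)=0$ with probability tending to one. Every such sequence satisfies $\Sigma_*^{-1/2}(\tilde\beta-\beta_0-T_*)=o_p(1)$.*

*(b) Set $j_N=1+\lceil\log_2\max_in_i\rceil$ under A4, and $j_N=1$ under A5. With probability tending to one all iterates are well defined, and*
$$\sup_{j\ge j_N}\Big\{|\Sigma_*^{-1/2}(\tilde\beta^j-\beta_0-T_*)|+\|\Sigma_*^{-1/2}\Gamma^j\Sigma_*^{-1/2}-I\|\Big\}=o_p(1).$$
*For any possibly data-dependent $j\ge j_N$ and any nonrandom $a_N\ne0$,*
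$$(\Gamma^j)^{-1/2}(\tilde\beta^j-\beta_0)\to N(0,I_p),\qquad \frac{a_N^\top(\tilde\beta^j-\beta_0)}{(a_N^\top\Gamma^ja_N)^{1/2}}\to N(0,1)$$
*in distribution.*

*(c) Under A4, $\Sigma(\gamma)\asymp M^{-1}$ uniformly in $\gamma\in\mathcal G$.*

For bounded clusters, fixed $\gamma$ and a nonsingular limiting covariance, A1–A3 and A5 follow from the conditions of Fu and Wang. Theorems 1(b) and 2(a) then recover their equivalence on root-$N$ neighborhoods and their limit law. Under A4 and a regular design, time-varying covariates have standard errors of order $(\sum_in_i)^{-1/2}$, however large the clusters are. The user need not know these orders, because $\Gamma^j$ estimates the variance of every linear combination with vanishing relative error.

## 4. Examples

### 4.1. Errors with a subject effect

The moment bounds in A4 hold in each of two cases:

1. The errors of each subject are exchangeable. Ties are allowed.
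2. Given a random element $\alpha_i$, the errors of subject $i$ are identically distributed, with strong mixing coefficients at most $Kj^{-4}$ at lag $j$.

Case 2 includes a random intercept plus a stationary Gaussian autoregression. In both cases A3 follows from the other conditions if
$$\operatorname{cov}\{S_i(\beta_0)\}\succeq(I+J)/K,\qquad \sum_in_i^{-1}X_i^\top X_i\succeq NI/K.\tag{2}$$
For exchangeable errors, the first inequality holds when the correlation of the signs stays away from zero and one.

The rates in Theorem 2(c) are optimal over this class. Take errors that are a standard normal random intercept plus independent standard normal noise, shifted to have $\tau$th quantile zero. This is a Gaussian linear model with information
$$\mathcal I=\sum_iX_i^\top(I+J)^{-1}X_i\preceq KM .$$
The minimax squared error for $a^\top\beta$ is $a^\top\mathcal I^{-1}a\ge a^\top M^{-1}a/K$.

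### 4.2. Sharpness of the growth conditions

Take $\tau=1/2$, a common even cluster size $n=n_N$, and $x_{ik}=(1,d_k)^\top$ with $d_k=(-1)^k$. Let $\mu_i=\pm1/2$ with equal probability. Given $\mu_i$, let the signs $s_{ik}\in\{-1,1\}$ be independent with mean $\mu_i$. Let $A_{i,+}$ and $A_{i,-}$ be independent and identically distributed, and independent of $\mu_i$ and the signs.

**Model 1.** $\epsilon_{ik}=s_{ik}A_{i,d_k}$, with $A_{i,\pm}$ distributed as $|N(0,1)|$.

**Model 2.** $\epsilon_{ik}=s_{ik}A_{i,d_k}|\xi_{ik}|$, with $A_{i,\pm}$ uniform on $\{1,2\}$ and further independent variables $\xi_{ik}\sim N(0,1)$.

In each model the errors have a common smooth density $f$, and the working structure is exactly correct, with $\gamma=1/4$. Pairs of errors have bounded joint densities in Model 2. Direct calculation gives
$$D=f(0)N\operatorname{diag}(v_1,n),\qquad B=\frac N{16}\operatorname{diag}\{v_1^2(1+3/n),\,3n\},\qquad \Sigma=\frac{\operatorname{diag}(1+3/n,\,3/n)}{16f(0)^2N}.$$
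Thus A1–A3 hold for any $\mathcal G\subset(0,1)$, and $\ell_i\le1/N$. In Model $\theta$, condition A5 holds when $n=o(N^{\theta/2})$.

**Theorem 3.** *In Model $\theta\in\{1,2\}$, suppose that $\limsup n/N^{\theta/2}>0$. Let $\hat\Gamma$ be positive definite, with $\Sigma^{-1/2}\hat\Gamma\Sigma^{-1/2}\to I$ in probability. Then $\tilde U(\beta,\hat\Gamma,\gamma)=0$ has a unique root $\tilde\beta$, which does not depend on $\gamma$. Along a subsequence, and for suitable constants $q_N$, the variable $(\tilde\beta_2-\beta_{0,2})/q_N$ has a nondegenerate limit law that is not normal.*

Hence Theorem 2(a) fails at and beyond each threshold, even with $\hat\Gamma=\Sigma$. In particular, a correct working correlation cannot replace the dependence condition in A4. The limit in Model 1 involves a smoothed version of the Brownian term in Kiefer's (1967) limit for the Bahadur remainder.

### 4.3. Normality without equivalence

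Keep the same design and signs, but let $\epsilon_{ik}=s_{ik}A_i$ with a single $A_i\sim|N(0,1)|$. These errors are exchangeable, and A1–A4 hold for every sequence $n$.

Suppose that $n/N\to\infty$, and take $\beta=\beta_0+(0,(Nn)^{-1/2})^\top$. Since
$$P\{\min_iA_i\le(Nn)^{-1/2}\}\le(N/n)^{1/2},$$
we have $U(\beta,\gamma)=U(\beta_0,\gamma)$ with probability tending to one. Theorem 1(a) therefore gives
$$|B^{-1/2}\{\tilde U(\beta,\Sigma,\gamma)-U(\beta,\gamma)\}|\to4\phi(0)/\sqrt3$$
in probability. The smoothed and unsmoothed functions are not equivalent, yet Theorem 2 holds.

## 5. Discussion

Under A4, the uncertainty in the intercept keeps every bandwidth $\sigma_{ik}$ at order $N^{-1/2}$. This is enough to linearize the estimating function in the within-subject directions, however quickly those coefficients converge. That smoothing can improve a linear approximation is known for independent data and wider bandwidths (He et al., 2023). Here the bandwidth selected by induced smoothing already suffices.

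The theory is local: we make no claim about distant roots, and we control all late iterates without asserting that they converge to a fixed point. Condition A3 excludes independent errors in a model with an intercept when all clusters grow, since the subject effect then vanishes. We do not treat growing $p$, other working structures, or the combined estimator $\tilde\beta_c$ of Fu and Wang.

## Appendix

Set $\theta=2$ if all pairs $(\epsilon_{ik},\epsilon_{il})$, $k\ne l$, have joint densities bounded by a common constant. Otherwise set $\theta=1$. Fix $\gamma_0\in\mathcal G$, and write $B_0=B(\gamma_0)$ and $\Sigma_0=\Sigma(\gamma_0)$. The conditions are required for all large $N$.

**A1.** $|x_{ik}|\le K$, $f_{ik}\le K$, and $f_{ik}$ is Lipschitz with constant $K$.

**A2.** $\mathcal G$ is a fixed compact interval in $(-\infty,1)$, and $1+(n_i-1)\gamma\ge n_i/K$ on $\mathcal G$.

**A3.** For $\gamma\in\mathcal G$, $D$ is nonsingular, $B\succeq M/K$ and $\Sigma\preceq KI/N$.

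**A4.** (a) The first covariate equals one. The ratio of any two nonzero eigenvalues of $C$ is at most $K$, and $N^{1-\theta/2}\sum_i\ell_i^2\to0$.

(b) The errors of subject $i$ have a common density $f_i$, with $f_i(0)\ge1/K$. Whenever $\sum_kb_k=0$, $\sum_kb_k^2=1$ and $g$ is measurable with $|g|\le1$,
$$E\Big\{\sum_kb_kg(\epsilon_{ik})\Big\}^2\le K\{Eg^2(\epsilon_{i1})\}^{1/2},\qquad E\Big\{\sum_kb_kS_{ik}(\beta_0)\Big\}^4\le K.$$

**A5.** The numbers $a_i=\sum_k|B_0^{-1/2}c_{ik}|$ satisfy $\max_ia_i\to0$ and $\sum_ia_i^2=o(N^{\theta/2})$.

Condition A2 gives $1/K\le v_i\le K$ and $|v_i'|=n_i^2/\{1+(n_i-1)\gamma\}^2\le K$. By A3 and the Cauchy–Schwarz inequality,
$$a_i^2\le Kn_i\ell_i\le Kn_i^2/N,\qquad \sum_ia_i^2\le K\max_in_i .$$
These bounds, together with $\sum_ia_i^2\le N\max_ia_i^2$, give the sufficient conditions for A5 stated in Section 3.

### Verification of the claims in Sections 2.1 and 4.1

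*Starting value.* Evaluate (1) at $\beta_0+N^{-1/2}t$ and subtract its value at $\beta_0$. The linear term has an $O_p(1)$ coefficient. For fixed $t$, the remainder of subject $i$ is bounded by
$$KN^{-1/2}n_i^{-1}\sum_kI(|\epsilon_{ik}|\le KN^{-1/2}).$$
The total remainder has variance $O(N^{-1/2})$ and mean $t^\top H_Nt/2+o(1)$. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). Applying this along subsequences on which $H_N$ converges gives root-$N$ consistency. The argument also applies to any weights of order $1/n_i$.

*Exchangeable errors.* The second moment in A4(b) equals $Eg^2(\epsilon_{i1})-E\{g(\epsilon_{i1})g(\epsilon_{i2})\}$, which is at most $2Eg^2(\epsilon_{i1})$.

Given the number $m$ of nonpositive errors, $-\sum_kb_kS_{ik}(\beta_0)$ is the sum of $m$ draws without replacement from the $b_k$. Sampling with replacement can only increase the expectation of a continuous convex function of this sum (Hoeffding, 1963, Theorem 4). Its fourth moment is therefore at most $(m/n_i)\sum_kb_k^4+3(m/n_i)^2\le4$.

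*Mixing errors.* Work conditionally on $\alpha_i$. Subtracting the common conditional mean from each $g(\epsilon_{ik})$ leaves the contrast unchanged. Call the centered variables $G_k$. The covariance of two variables bounded by one is at most four times their mixing coefficient (Ibragimov, 1962). Thus
$$|E(G_kG_l\mid\alpha_i)|\le\min\{K(1+|k-l|)^{-4},E(g^2\mid\alpha_i)\}\le K(1+|k-l|)^{-2}E(g^2\mid\alpha_i)^{1/2}.$$
Summation and Jensen's inequality give the first bound in A4(b).

For $k_1\le\dots\le k_4$ with largest consecutive gap $d$,
$$|E(G_{k_1}\cdots G_{k_4}\mid\alpha_i)|\le K(1+d)^{-4}+K(1+k_2-k_1)^{-4}(1+k_4-k_3)^{-4}.$$
There are at most $3(1+d)^2$ triples of gaps with maximum $d$, and $|b_{k_1}\cdots b_{k_4}|\le\sum_mb_{k_m}^4/4$. Hence the first term contributes at most $K\sum_kb_k^4$ to the fourth moment. The second contributes at most $K(\sum_kb_k^2)^2$.

*Nondegeneracy.* Put $M'=C+\sum_i\bar x_i\bar x_i^\top$. The first inequality in (2) gives $B\succeq M'/K$, and the second gives $M'\succeq NI/K$. Hence $B\succeq M/K$. The remaining parts of A3 follow from the next argument, which uses only this part of A3.

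### Proof of Theorem 2(c)

Under A4,
$$D=D_w+D_b,\qquad D_w=\sum_{i,k}f_i(0)c_{ik}c_{ik}^\top,\qquad D_b=\sum_if_i(0)v_i\bar x_i\bar x_i^\top .$$
Thus $D$ is symmetric and $D\asymp M'\preceq KM$. Condition A4(b) gives $B\preceq KM'$. Together with $B\succeq M/K$, this yields $B\asymp D\asymp M$. Therefore $\Sigma=D^{-1}BD^{-1}\asymp D^{-1}\asymp M^{-1}$. □

### The estimating functions at the true parameter

Write $U_i^0(\gamma)=U_i(\beta_0,\gamma)$, $U^0=\sum_iU_i^0$ and $\bar S_i=n_i^{-1}\sum_kS_{ik}(\beta_0)$. We often use the identity $|\Sigma^{-1/2}y|=|B^{-1/2}Dy|$.

We also use a fact about positive definite matrices:
$$A^{-1/2}A'A^{-1/2}\to I\quad\Longrightarrow\quad(A')^{-1/2}A^{1/2}\to I.\tag{3}$$
Indeed, $X=(A')^{-1/2}A^{1/2}$ has positive eigenvalues and satisfies $X^\top X\to I$. Each limit point is orthogonal with nonnegative eigenvalues, and so equals $I$.

**Lemma 1.** *Assume A1–A3. Uniformly in $\gamma,\gamma'\in\mathcal G$, with $d=|\gamma-\gamma'|$:*

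*(i) $B(\gamma')\preceq(1+Kd)B(\gamma)$ and $\Sigma(\gamma')\preceq(1+Kd)\Sigma(\gamma)$.*

*(ii) $|\Sigma_0^{-1/2}T(\gamma)|=O_p(1)$ and $|\Sigma_0^{-1/2}\{T(\gamma')-T(\gamma)\}|\le O_p(1)\,d^{1/2}$.*

*Moreover, for each $R$, $\sup_{|\beta-\beta_0|\le RN^{-1/2}}|\hat\gamma(\beta)-\gamma_*|=o_p(1)$.*

*Proof.* The difference
$$U^0(\gamma')-U^0(\gamma)=\sum_i\{v_i(\gamma')-v_i(\gamma)\}\bar x_i\bar S_i$$
has covariance at most $Kd^2NI\preceq Kd^2B(\gamma)$. Minkowski's inequality gives the bound for $B$.

Also $\|D(\gamma')-D(\gamma)\|\le KNd$. Hence
$$|\Sigma(\gamma')^{-1/2}y|\le(1+Kd)|\Sigma(\gamma)^{-1/2}y|+Kd\sqrt N|y|\le(1+Kd)|\Sigma(\gamma)^{-1/2}y| .$$
Interchanging $\gamma$ and $\gamma'$ proves (i).

Let $\Xi^2=\int_{\mathcal G}|N^{-1/2}\sum_iv_i'(s)\bar x_i\bar S_i|^2ds$. Then $E\Xi^2\le K$ and $|U^0(\gamma')-U^0(\gamma)|\le\Xi(Nd)^{1/2}$. Since $E|B_0^{-1/2}U^0(\gamma_0)|^2=p$, the first part of (ii) follows. The second follows from
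$$D(\gamma)\{T(\gamma')-T(\gamma)\}=U^0(\gamma')-U^0(\gamma)+\{D(\gamma)-D(\gamma')\}T(\gamma').$$

Finally, let $\omega_i=n_i(n_i-1)/\sum_ln_l(n_l-1)$. On the stated ball,
$$|\hat\delta(\beta)-\hat\delta(\beta_0)|\le2\sum_i\omega_in_i^{-1}\sum_kI(|\epsilon_{ik}|\le KRN^{-1/2}).$$
The right side has expectation $O(N^{-1/2})$. □

**Lemma 2.** *Assume A1–A3 and either A4 or A5. Then*
$$\sup_{\gamma\in\mathcal G}\Big\|B^{-1/2}\sum_iU_i^0U_i^{0\top}B^{-1/2}-I\Big\|=o_p(1).$$
*Also, $\Sigma_*^{-1/2}T_*\to N(0,I_p)$ and $a_N^\top T_*/(a_N^\top\Sigma_*a_N)^{1/2}\to N(0,1)$ for nonrandom $a_N\neq0$.*

*Proof.* Put $L_N=\sup_\gamma\sum_iE|B^{-1/2}U_i^0|^4$. Under A4, $L_N\le K(\sum_i\ell_i^2+N^{-1})$. Under A5, we have $|B^{-1/2}U_i^0|\le K(a_i+N^{-1/2})$ and $\sum_iE|B^{-1/2}U_i^0|^2=p$. Thus $L_N\to0$ in both cases. The Cauchy–Schwarz inequality gives $L_N\ge p^2/N$.

For fixed $\gamma$, the first assertion follows from Chebyshev's inequality. It is uniform in $\gamma$ by a finite grid argument, Lemma 1(i), and the bound
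$$\sum_i|B_0^{-1/2}\{U_i^0(\gamma)-U_i^0(\gamma')\}|^2\le K|\gamma-\gamma'|^2 .$$

For the limit laws, let $\mathcal H=\{i:\omega_i>L_N^{1/3}\}$. Then
$$|\mathcal H|\le L_N^{-1/3}\le N^{1/3},\qquad \sup_\gamma\sum_{i\in\mathcal H}E|B^{-1/2}U_i^0|^2\le(|\mathcal H|L_N)^{1/2}\le L_N^{1/3}.$$
Changing $\gamma$ alters $B_0^{-1/2}\sum_{i\in\mathcal H}U_i^0$ by at most $K|\mathcal H|N^{-1/2}$. This sum is therefore $o_p(1)$ uniformly in $\gamma$.

Write $\hat\delta(\beta_0)=\sum_i\omega_i\delta_i$, where the $\delta_i\in[0,1]$ are independent. Define $\gamma^\dagger$ as $\gamma_*$ was defined, but with $\delta_i$ replaced by $E\delta_i$ for $i\notin\mathcal H$. Since $\sum_{i\notin\mathcal H}\omega_i^2\le L_N^{1/3}$, we have $\gamma^\dagger-\gamma_*=o_p(1)$. Moreover, $\gamma^\dagger$ is independent of the subjects outside $\mathcal H$.

The matrix $\Sigma^{-1/2}D^{-1}B^{1/2}$ is orthogonal. Lyapunov's theorem thus applies to $\Sigma^{-1/2}D^{-1}\sum_{i\notin\mathcal H}U_i^0$, and to its projections on nonrandom unit vectors, along every nonrandom sequence of values of $\gamma$. Conditioning on the subjects in $\mathcal H$ proves both limit laws at $\gamma^\dagger$. Lemma 1 and (3) transfer them to $\gamma_*$. □

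### Uniform expansions

Put $t=\sqrt N(\beta-\beta_0)$ and $\Omega=N\Gamma$. Define
$$t_\gamma=\sqrt N\,T(\gamma),\qquad u_i=\sqrt ND^{-1}U_i^0,\qquad r_i=\sqrt ND^{-1}(\tilde U_i-U_i^0),$$
$$r=t+\sum_ir_i,\qquad \mathcal E=D^{-1}\tilde D-I .$$
Then
$$\sqrt ND^{-1}\tilde U=t_\gamma-t+r,\qquad \partial r/\partial t^\top=-\mathcal E.\tag{4}$$
Let $\|y\|_\Sigma=|(N\Sigma_0)^{-1/2}y|$. By A3 and Lemma 1,
$$|y|\le K\|y\|_\Sigma,\qquad \|\sqrt ND^{-1}y\|_\Sigma\asymp|B_0^{-1/2}y| .$$
In particular, $\|r\|_\Sigma\asymp|\mathcal R|$.

**Lemma 3.** *Let $Y_i(\vartheta)$ be independent random vectors indexed by a fixed box in $\mathbb R^d$. Suppose that their derivatives $\partial^\alpha Y_i$, $\alpha\in\{0,1\}^d$, are continuous and bounded, and that $\sum_iE|\partial^\alpha Y_i(\vartheta)|^2\le\varepsilon^2$ for all $\alpha$ and $\vartheta$. Then*
$$E\sup_\vartheta\Big|\sum_i(Y_i-EY_i)\Big|+E\sup_\vartheta\Big(\sum_i|Y_i|^2\Big)^{1/2}\le K\varepsilon .$$

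*Proof.* Applying the fundamental theorem of calculus in each coordinate gives the Sobolev inequality $\sup|F|\le K\sum_\alpha\int|\partial^\alpha F|$ for vector-valued $F$. The constant depends only on the box. Apply it to $\sum_i(Y_i-EY_i)$ and to $(Y_1,\dots,Y_N)$, and take expectations. □

Under A4, let $\Pi$ be the orthogonal projection onto the range of $C$. Put $\nu=\operatorname{tr}C$ and $\kappa=(1+\nu/N)^{1/2}$. Define
$$\varrho(t,\Omega)=1+\kappa|\Pi t|+\kappa\|\Pi\Omega\|,\qquad \|y\|_{(q)}=|y|+\frac\kappa q|\Pi y|\quad(q\ge1).$$
We use $\|\cdot\|_{(q)}$ for the induced operator norm as well. By Theorem 2(c) and A4(a), $\|y\|_{(1)}\asymp\|y\|_\Sigma$. Larger values of $q$ give less weight to the within-subject directions, which lets us follow the early iterates.

Let $\mathcal X=\{x:x_1=1,\ |x|\le K\}$, with $K$ as in A1, and set
$$\Theta_R=\{(t,\Omega):|t|\le R,\ 0\preceq\Omega\preceq RI,\ x^\top\Omega x\ge1/R\text{ for all }x\in\mathcal X\}.$$
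On this set $\varrho\le(1+2R)\kappa$. The first row and column of $C$ vanish, so $Nx^\top M^{-1}x\ge1$ on $\mathcal X$. Consequently,
$$\|N\Sigma\|\le K,\qquad x^\top N\Sigma x\ge1/K\quad(x\in\mathcal X).\tag{5}$$

**Lemma 4.** *Assume A1–A4. For each $R$ there is $\eta_N=o_p(1)$ such that, for all $(t,\Omega)\in\Theta_R$, $\gamma\in\mathcal G$ and $q\ge\varrho(t,\Omega)$,*
$$\|r\|_{(q)}+\Big(\sum_i\|r_i\|_{(q)}^2\Big)^{1/2}+\|\mathcal E\|_{(q)}\le\eta_N .$$

*Proof.* Cover $\Theta_R$ by finitely many boxes on which $x^\top\Omega x\ge1/(2R)$ for $x\in\mathcal X$. On each box we use the parameter $\vartheta=(t,\Omega,\gamma)$, omitting $\gamma$ if $\mathcal G$ is a point.

*Three basic sums.* Let $e_{ik}=\sqrt N\epsilon_{ik}$. Call a nonrandom array $\chi_{ik}(e;\vartheta)$ *admissible* if it and the derivatives in Lemma 3 are bounded by $K\exp(-|e|)$. For such an array, and likewise for its derivatives, A1 gives
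$$E\chi_{ik}^2(e_{ik})\le KN^{-1/2},\qquad E|\chi_{ik}(e_{ik})\chi_{il}(e_{il})|\le KN^{-\theta/2}\quad(k\ne l),$$
$$\sqrt NE\chi_{ik}(e_{ik})=f_i(0)\int\chi_{ik}(e)\,de+O(N^{-1/2}).\tag{6}$$
Consider
$$Y_i^{(1)}=\frac{\sum_kc_{ik}\chi_i(e_{ik})}{\sqrt N\kappa},\qquad Y_i^{(2)}=\frac{\sum_kc_{ik}c_{ik}^\top\chi_{ik}(e_{ik})}{\sqrt N\kappa^2},\qquad Y_i^{(3)}=\frac{\sum_k\chi_{ik}(e_{ik})}{\sqrt Nn_i}.$$
In $Y_i^{(1)}$ the function does not depend on $k$, so $EY_i^{(1)}=0$. The sums of second moments of these three arrays, and of their derivatives, are bounded respectively by
$$KN^{-1/4},\qquad K\Big(N^{-1/2}+N^{1-\theta/2}\sum_i\ell_i^2\Big),\qquad KN^{-1/2}.$$
The first bound uses A4(b) and $\nu\le N\kappa^2$. The second uses $\sum_k|c_{ik}|^2\le N\kappa^2\ell_i$ and $\sum_{i,k}|c_{ik}|^4\le K\nu$. The third follows from Jensen's inequality.

By Lemma 3, both the centered sums and the square roots of the sums of squares are $o_p(1)$ uniformly. The means of the second and third sums are given by (6), with error $O(N^{-1/2})$.

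*Expansion about the subject mean.* Define
$$g(e;m,w)=\Phi\{(e-m)/\sqrt w\}-I(e>0),\qquad \lambda=-\partial_mg.$$
Abbreviate evaluation at $(m,w)=(x^\top t,x^\top\Omega x)$ by $g(e;x)$ and $\lambda(e;x)$. Then
$$\tilde U_i-U_i^0=\sum_kz_{ik}g(e_{ik};x_{ik}),\qquad \tilde D=\sqrt N\sum_{i,k}z_{ik}x_{ik}^\top\lambda(e_{ik};x_{ik}).$$
For $\chi=g$ or $\lambda$, we have the exact identity
$$\chi(e;x_{ik})=\chi(e;\bar x_i)+c_{ik}^\top\Pi t\,\chi_{ik}^m(e)+c_{ik}^\top\Pi\Omega(x_{ik}+\bar x_i)\,\chi_{ik}^w(e).\tag{7}$$
Here $\chi_{ik}^m$ and $\chi_{ik}^w$ are the averages of $\partial_m\chi$ and $\partial_w\chi$ along the segment joining the two values of $(m,w)$. All these functions are admissible. They remain so after multiplication by coordinates of $x_{ik}$ or $\bar x_i$, or by $v_i$.

Since $\int g\,de=-m$ and $\int\lambda\,de=1$, we have $\int g_{ik}^m\,de=-1$. The functions $g_{ik}^w$, $\lambda_{ik}^m$ and $\lambda_{ik}^w$ integrate to zero.

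Insert (7) into $\sum_kc_{ik}g(e_{ik};x_{ik})$. Its first term gives $\sqrt N\kappa\,Y_i^{(1)}$. The other terms give arrays $\sqrt N\kappa^2Y_i^{(2)}$ applied to $\Pi t$ or to a column of $\Pi\Omega$. The between-subject part of $\tilde U_i-U_i^0$ has the form $\sqrt NY_i^{(3)}$. Hence, for some $\eta=o_p(1)$ not depending on $\vartheta$,
$$\tilde U-U^0+Dt/\sqrt N=\Pi h_1+h_2,\qquad |h_1|\le\eta\sqrt N\kappa\varrho,\qquad |h_2|\le\eta\sqrt N.\tag{8}$$
The same two bounds hold for the square roots of the sums of squares of the within- and between-subject parts of $\tilde U_i-U_i^0$.

Next split
$$z_{ik}x_{ik}^\top=c_{ik}c_{ik}^\top+c_{ik}\bar x_i^\top+v_in_i^{-1}\bar x_ix_{ik}^\top .$$
The first term contributes an array of type 2 to $\tilde D$, with main term $D_w$. The third contributes one of type 3, with main term $D_b$. For the second, use (7) with $\chi=\lambda$, which leaves no main term. This gives
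$$\tilde D-D=\Pi E_1\Pi+\Pi E_2+E_3,\tag{9}$$
where $\|E_1\|\le\eta N\kappa^2$, $\|E_2\|\le\eta N\kappa\varrho$ and $\|E_3\|\le\eta N$.

*Multiplication by $D^{-1}$.* We have $\|D^{-1}\|\le K/N$, and $D^{-1}D_w=I-D^{-1}D_b$ is bounded. Also $D_w\asymp\nu\Pi$. By symmetry of $D$, it follows that
$$\|\Pi D^{-1}\|=\|D^{-1}\Pi\|\le K/(N\kappa^2).$$
Thus
$$\|D^{-1}\Pi y\|_{(q)}\le\frac{K(1+\kappa/q)}{N\kappa^2}|y|,\qquad \|D^{-1}y\|_{(q)}\le\frac KN|y|.$$
Apply these inequalities to (8), its sum-of-squares version, and (9). Since
$$(\varrho/\kappa)(1+\kappa/q)\le2R+2,\qquad (1+\kappa/q)|\Pi y|\le\|y\|_{(q)},$$
each of the three quantities in the lemma is at most $K\eta$. □

**Lemma 5.** *Assume A1–A3 and A5. For each $R$ there is $\eta_N=o_p(1)$ such that, for $|t|\le R$, $0\preceq\Omega\preceq RI$ and $\gamma\in\mathcal G$,*
$$\|r\|_\Sigma+\Big(\sum_i\|r_i\|_\Sigma^2\Big)^{1/2}\le\eta_N .$$
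*If $\Omega$ is nonsingular, then also $\|\mathcal Ey\|_\Sigma\le\eta_N|\Omega^{-1/2}y|$ for all $y$.*

*Proof.* First take $\Omega=0$ and $R\ge1$. Constants in this part do not depend on $R$. For $|t|\le R$, the increments $\Delta_{ik}(t)=S_{ik}(\beta_0+N^{-1/2}t)-S_{ik}(\beta_0)$ are bounded in absolute value by $I_{ik}=I(|\epsilon_{ik}|\le KRN^{-1/2})$.

For real weights $b_{ik}$, put $F_i=\sum_k|b_{ik}|I_{ik}$. Then
$$E\sup_{|t|\le R}\Big|\sum_{i,k}b_{ik}(\Delta_{ik}-E\Delta_{ik})\Big|\le K\Big(\sum_iEF_i^2\Big)^{1/2}.\tag{10}$$
This is a maximal inequality of the type in Pollard (1990). To verify it, symmetrize over subjects and condition on the data. The resulting Rademacher process vanishes at $t=0$, and its squared metric is at most
$$\sum_iF_i\sum_k|b_{ik}|I_{ik}|\Delta_{ik}(t)-\Delta_{ik}(t')|=\Big(\sum_iF_i^2\Big)Q(\mathcal A_t\triangle\mathcal A_{t'}).$$
Here $\mathcal A_t=\{(x,e):e\le N^{-1/2}x^\top t\}$, and $Q$ is the probability measure with masses proportional to $F_i|b_{ik}|I_{ik}$ at the points $(x_{ik},\epsilon_{ik})$.

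Half-spaces form a VC class, so their $L_2(Q)$ covering numbers at radius $\varepsilon$ are at most $(K/\varepsilon)^K$ for every $Q$. Dudley's inequality bounds the expected supremum by a constant times the integral of the square root of the log covering number. This proves (10). For these two results, see van der Vaart and Wellner (1996, Theorem 2.6.4 and Corollary 2.2.8).

By A1 and the definition of $\theta$,
$$EF_i^2\le KR^2\Big\{N^{-1/2}\sum_kb_{ik}^2+N^{-\theta/2}\Big(\sum_k|b_{ik}|\Big)^2\Big\}.$$
Let $\varepsilon_N^2=N^{-1/2}+N^{-\theta/2}\sum_ia_i^2$, which tends to zero. If the $b_{ik}$ are coordinates of $B_0^{-1/2}c_{ik}$, then $\sum_iEF_i^2\le KR^2\varepsilon_N^2$.

The same bound holds for coordinates of $v_i(\gamma_0)B_0^{-1/2}\bar x_i/n_i$ and of $v_i'(s)B_0^{-1/2}\bar x_i/n_i$. In these cases $\sum_k|b_{ik}|\le KN^{-1/2}$, and $E(\sum_k|b_{ik}|I_{ik})^2\le KRN^{-3/2}$. Writing $v_i(\gamma)=v_i(\gamma_0)+\int_{\gamma_0}^\gamma v_i'(s)\,ds$ gives uniformity in $\gamma$.

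The Lipschitz condition gives $|E\Delta_{ik}+N^{-1/2}f_{ik}(0)x_{ik}^\top t|\le KR^2/N$. The total standardized bias is therefore at most
$$KR^2N^{-1}\sum_i(a_i+N^{-1/2})\le KR^2\varepsilon_N .$$
The envelopes $F_i$ also bound the sum of squares of the $r_i$.

Let $H(t,\gamma)$ denote the left side of the first assertion at $\Omega=0$. We have shown that $E\sup_{|t|\le R,\gamma}H\le KR^2\varepsilon_N$. Summing over $R=1,2,4,\dots$ yields
$$\sup_{t,\gamma}\frac{H(t,\gamma)}{(1+|t|)^3}=O_p(\varepsilon_N).$$

For general $\Omega$, the quantities $r$ and $r_i$ are the averages of their unsmoothed versions at $t+\Omega^{1/2}Z$. Minkowski's inequality proves the first assertion. Gaussian integration by parts and (4) give
$$-\mathcal E\,\Omega^{1/2}=E_Z\{r(t+\Omega^{1/2}Z,0,\gamma)Z^\top\},$$
which proves the second. □

### Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** Part (b) follows from Lemma 5. Its last assertion follows by subtracting the case $\Gamma=0$.

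For (a), suppose that $\Gamma\asymp\Sigma$ and $t$ is bounded. By (5), $(t,\Omega)$ belongs to some fixed $\Theta_{R'}$. Since $\Omega\asymp NM^{-1}$,
$$\|\Pi\Omega\|\le\|\Pi\Omega\Pi\|^{1/2}\|\Omega\|^{1/2}\le K/\kappa .$$
Hence $\varrho\le K(1+\|t\|_{(1)})$. Lemma 4 now gives
$$\|r\|_\Sigma\le K\varrho\|r\|_{(\varrho)}\le K\eta_N(1+\|t\|_\Sigma),\tag{11}$$
and (a) follows. □

**Proof of Theorem 2(a).** The limit law of $T_*$ is in Lemma 2. By (4), the estimating equation is
$$t=t_{\gamma^0}+r(t,N\hat\Gamma,\gamma^0).$$
On events of arbitrarily high probability, (11) holds for bounded $t$. Under A5 this follows from Lemma 5.

Since $\|t_{\gamma^0}\|_\Sigma=O_p(1)$, the right side maps the ball $\|t-t_{\gamma^0}\|_\Sigma\le1$ continuously into itself with probability tending to one. Brouwer's theorem gives a root. For any sequence of roots with $|t|=O_p(1)$, inequality (11) gives first $\|t\|_\Sigma=O_p(1)$ and then $\|t-t_{\gamma^0}\|_\Sigma=o_p(1)$. Lemma 1 allows us to replace $\gamma^0$ by $\gamma_*$. □

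**Proof of Theorem 2(b).** Write $\gamma=\gamma^j$. By (4), the update of $t$ satisfies
$$t^{j+1}-t_\gamma=(I+\mathcal E)^{-1}\{\mathcal E(t^j-t_\gamma)+r\},\tag{12}$$
with $\mathcal E$ and $r$ evaluated at $(t^j,\Omega^j,\gamma)$. The update of $\Omega$ satisfies
$$\Omega^{j+1}=\sum_iu_i^+u_i^{+\top},\qquad u_i^+-u_i=(I+\mathcal E)^{-1}(r_i-\mathcal Eu_i),\tag{13}$$
with $\mathcal E$ and $r_i$ evaluated at $(t^{j+1},\Omega^j,\gamma)$.

It suffices to prove that $\sup_j|t^j|=O_p(1)$ and that, uniformly over $j+1\ge j_N$,
$$\|t^{j+1}-t_\gamma\|_\Sigma+\Big(\sum_i\|u_i^+-u_i\|_\Sigma^2\Big)^{1/2}=o_p(1).\tag{14}$$
Indeed, (13), (14) and Lemma 2 give $\Sigma(\gamma^j)^{-1/2}\Gamma^{j+1}\Sigma(\gamma^j)^{-1/2}\to I$ uniformly. Lemma 1 replaces $\gamma^j$ by $\gamma_*$. The studentized limits then follow from Lemma 2 and (3).

By Lemmas 1 and 2, we may work on an event of arbitrarily high probability on which
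$$|t^0|,\qquad \sup_\gamma\|t_\gamma\|,\qquad \sup_\gamma\Big(\sum_i\|u_i\|^2\Big)^{1/2}$$
are at most a constant $\Lambda\ge1$. The norm here is $\|\cdot\|_{(1)}$ under A4 and $\|\cdot\|_\Sigma$ under A5. We may also take $\eta_N$, and the error in Lemma 2, to be smaller than any fixed constant. Constants below may depend on $\Lambda$, but not on $j$.

*Under A4.* Using (5), choose $R\ge\Lambda+1$ so that $\|N\Sigma\|\le R/2$ and $x^\top N\Sigma x\ge2/R$ on $\mathcal X$. Then $(t^0,I)\in\Theta_R$.

Suppose that $(t^j,\Omega^j)\in\Theta_R$, and put $\varrho_j=\varrho(t^j,\Omega^j)$. Since $\|t^j\|_{(\varrho_j)}\le R+1$, Lemma 4 and (12) give
$$\|t^{j+1}-t_\gamma\|_{(\varrho_j)}\le K\eta_N.\tag{15}$$
Hence $|t^{j+1}|\le\Lambda+1$ and $\varrho(t^{j+1},\Omega^j)\le(\Lambda+2)\varrho_j$.

Apply Lemma 4 at $(t^{j+1},\Omega^j)$ with $q=(\Lambda+2)\varrho_j$. This norm is equivalent to $\|\cdot\|_{(\varrho_j)}$ up to the factor $\Lambda+2$, so (13) yields
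$$\Big(\sum_i\|u_i^+-u_i\|_{(\varrho_j)}^2\Big)^{1/2}\le K\eta_N.\tag{16}$$
By (16) and Lemma 2, $\|\Omega^{j+1}-N\Sigma(\gamma)\|$ is small. Thus $(t^{j+1},\Omega^{j+1})\in\Theta_R$.

Furthermore, (15) gives $\kappa|\Pi t^{j+1}|\le\Lambda+K\eta_N\varrho_j$, and (16) gives
$$\kappa\|\Pi\Omega^{j+1}\|\le\Big(\sum_i\kappa^2|\Pi u_i^+|^2\Big)^{1/2}\Big(\sum_i|u_i^+|^2\Big)^{1/2}\le(\Lambda+K\eta_N\varrho_j)(\Lambda+1).$$
For small $\eta_N$, therefore, $\varrho_{j+1}\le(\Lambda+1)^2+\varrho_j/2$. By induction, all iterates lie in $\Theta_R$ and
$$\varrho_j\le2(\Lambda+1)^2+2^{-j}(1+2R)\kappa .$$
Since $\kappa^2\le K\max_in_i$, the $\varrho_j$ are bounded for $j\ge j_N-1$. For these $j$, (15) and (16) give (14).

*Under A5.* Consider the set on which
$$|t|\le R,\qquad |\Omega^{-1/2}t|\le R,\qquad N\Sigma_0/R\preceq\Omega\preceq RI .$$
For large $R$ it contains $(t^0,I)$. On this set, Lemma 5 gives
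$$\|\mathcal Et\|_\Sigma\le R\eta_N,\qquad \|\mathcal Ey\|_\Sigma\le\sqrt R\,\eta_N\|y\|_\Sigma .$$
Thus (12) gives $\|t^{j+1}-t_\gamma\|_\Sigma\le K\eta_N$. Consequently $\|t^{j+1}\|_\Sigma\le\Lambda+1$, and $|t^{j+1}|\le R$ if $R$ is large.

Lemma 5 at $(t^{j+1},\Omega^j)$ and (13) then bound the second term of (14) by $K\eta_N$. By Lemma 2,
$$N\Sigma(\gamma)/2\preceq\Omega^{j+1}\preceq2N\Sigma(\gamma).$$
The new pair lies in the same set, provided that $R$ was chosen large enough in terms of $\Lambda$. Induction proves (14) for all $j\ge0$. □

### Proof of Theorem 3

Put $\sigma^2=\Sigma_{11}$. Pass to a subsequence on which $n\to\infty$ and
$$\frac{n\sigma^\theta}{1+n\sigma^\theta}\to\pi\in(0,1].$$
Let $b=\tilde\beta-\beta_0$, and define
$$m_\pm=(b_1\pm b_2)/\sigma,\qquad w_\pm=(1,\pm1)\hat\Gamma(1,\pm1)^\top/\sigma^2 .$$
The assumption on $\hat\Gamma$ gives $w_\pm\to1$ in probability and $w_+-w_-=o_p(n^{-1/2})$.

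With $g$ as in the proof of Lemma 4, the estimating equations are equivalent to $\Psi_\pm(m_\pm,w_\pm)=0$, where
$$\Psi_\pm(m,w)=\frac2{Nn}\sum_i\sum_{k:d_k=\pm1}\Big\{\frac{s_{ik}}2+g(\epsilon_{ik}/\sigma;m,w)\Big\}.$$
Each function decreases strictly in $m$, from $1/2$ to $-1/2$. The root is therefore unique and does not depend on $\gamma$.

Let $W_N=2N^{-1/2}\sum_i\mu_i$. The bounds for $Y_i^{(3)}$ in Lemma 4 use only A1. Since $4f(0)\sigma\sqrt N\to1$, they give
$$\Psi_\pm=\sigma f(0)(W_N-m)+o_p(\sigma),\qquad \partial_m\Psi_\pm=-\sigma f(0)+o_p(\sigma),\qquad \partial_w\Psi_\pm=o_p(\sigma),$$
uniformly on compact subsets of $\mathbb R\times(0,\infty)$. By monotonicity, $m_\pm=W_N+o_p(1)$. The mean value theorem for $\Psi_+$ then gives
$$2\{f(0)+o_p(1)\}b_2=(\Psi_+-\Psi_-)(m_-,w_-)+o_p\{(Nn)^{-1/2}\}.\tag{17}$$

For $d_k=\pm1$, define
$$h_{i,\pm}(m,w)=E\{g(\epsilon_{ik}/\sigma;m,w)\mid\mu_i,A_{i,\pm}\}.$$
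Given $(\mu_i,A_{i,+},A_{i,-})$, the errors are independent. Replacing $g$ by $h_{i,\pm}$ in $\Psi_\pm$ therefore causes an error of second moment $O\{\sigma/(Nn)\}$, and the same holds for its derivatives. Lemma 3 gives, uniformly on compact sets,
$$\Psi_+-\Psi_-=(Nn)^{-1/2}W_N'+(\sigma^\theta/N)^{1/2}Y_N(m,w)+o_p\{(Nn)^{-1/2}\},\tag{18}$$
where
$$W_N'=(Nn)^{-1/2}\sum_{i,k}d_ks_{ik},\qquad Y_N=(N\sigma^\theta)^{-1/2}\sum_i(h_{i,+}-h_{i,-}).$$

On compact sets, $h_{i,\pm}$ and each fixed derivative are bounded by $K\exp(-A_{i,\pm}/\sigma)$ in Model 1, and by $K\sigma$ in Model 2. Hence the summands of $Y_N$ are $O(N^{-1/4})$. Lemma 3, applied to $Y_N$ and its gradient, shows that both have $O_p(1)$ suprema. In particular, $Y_N$ is tight.

The variables $W_N$ and $W_N'$ are uncorrelated because $\sum_kd_k=0$. Both are uncorrelated with $Y_N$, because $h_{i,+}-h_{i,-}$ has mean zero given $\mu_i$ and the signs. Their sums of fourth moments of summands tend to zero, using the exchangeable case of A4(b) for $W_N'$.

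To calculate the covariance of $Y_N(\cdot,1)$, put
$$\bar g_m(e)=\frac{1+\mu_1}2g(e;m,1)+\frac{1-\mu_1}2g(-e;m,1),\qquad e>0.$$
In Model 1, $h_{1,\pm}(m,1)=\bar g_m(A_{1,\pm}/\sigma)$. In Model 2,
$$\sigma^{-1}h_{1,\pm}(m,1)\to2\phi(0)A_{1,\pm}^{-1}\int_0^\infty\bar g_m\,de .$$
By dominated convergence, the covariance at $(m,m')$ tends in the two models to
$$4\phi(0)\,E\int_0^\infty\bar g_m\bar g_{m'}\,de\qquad\text{and}\qquad\frac{\phi(0)^2}2E\Big(\int_0^\infty\bar g_m\,de\int_0^\infty\bar g_{m'}\,de\Big),$$
respectively.

Lyapunov's theorem and tightness now give convergence of $(W_N,W_N',Y_N(\cdot,1))$ to an independent triple $(W,W',Y)$. Here $W\sim N(0,1)$, $W'\sim N(0,3/4)$, and $Y$ is a continuous centered Gaussian process with the covariance above. With $q_N^2=(n^{-1}+\sigma^\theta)/N$, equations (17) and (18) yield
$$\frac{b_2}{q_N}\ \to\ \frac{\sqrt{1-\pi}\,W'+\sqrt\pi\,Y(W)}{2f(0)}$$
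in distribution.

The function $\mathcal V(m)=\operatorname{var}Y(m)$ is continuous and is $O(1+m^2)$. For $m>0$, we have $\bar g_m\le-1/8+\Phi(-m)$ on $(0,m)$, and $\int_0^\infty\bar g_m\,de\le-m/8+\phi(0)$. Thus $\mathcal V(m)\to\infty$ as $m\to\infty$ in both models.

Given $W$, the limit is centered normal, with a variance that is a nonconstant function of $W$. Its kurtosis therefore exceeds three, so it is nondegenerate and not normal. □
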